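# Forecasting Loss Spikes in Adam Is as Hard as Running It, in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss spikes are monitored through curvature statistics that cost a few Hessian-vector products. We determine how far ahead any method based on such products can see. The task is to decide from a checkpoint whether a positive definite quadratic loss will quadruple within $T$ steps or stay below twice its value for $3T/2$ steps. The answer is promised to survive perturbations of relative size $T^{-C}$ at every step, for a large constant $C$, and the dimension is polynomial in $T$. For gradient descent, with or without momentum, $\Theta(\sqrt{T\log T})$ products are necessary and sufficient. The upper bound extends to Adam as long as its denominator decays autonomously. For general Adam checkpoints the worst-case cost is $\Theta(T)$, for every fixed $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\varepsilon>0$. The lower bound holds for randomized forecasters that know the whole Hessian spectrum and make $T$ products in parallel per round. It comes from a period-two orbit on which second-moment feedback creates a double multiplier, so that perturbations travel as waves instead of diffusing.

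## 1 Introduction

A loss spike is most useful to detect before it happens. Bai et al. (2025) traced spikes in Adam to a *decoupling* of the second moment $v_t$ from the squared gradient, and compared two warning signals. The top eigenvalue $\lambda_{\max}(\hat H_t)$ of the preconditioned Hessian crosses the stability threshold early, but does not say when the loss will rise. Their gradient-directional curvature $\lambda_{\rm grad}(\hat H_t)$ is accurate in their experiments, but it is a test for the current step. They list the cost of such Hessian computations among the limitations of their work.

One forecaster is always available: copy the checkpoint and train the copy. It looks $T$ steps ahead for about $T$ gradient evaluations. **Can any predictor look $T$ steps ahead at a much smaller cost?**

We answer this question for quadratic losses, in the model of Sec. 3. The answer depends on the distinction that Bai et al. drew between a decoupled and a coupled second moment.

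Our main contributions are:

(i) We prove that no predictor beats simulation by more than a constant factor on general Adam checkpoints. For all fixed $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\eta,\varepsilon>0$, the worst-case cost is $\Theta(T)$ Hessian-vector products. This holds for Hessians of bounded condition number, and polynomially small perturbations of the updates do not affect it (Sec. 4.2).

(ii) We show that the adaptive preconditioner is responsible. Without it, the cost of the same task is $\Theta(\sqrt{T\log T})$. The upper bound also holds for Adam at checkpoints that remain decoupled until the spike begins (Secs. 4.1 and 4.2).

(iii) We identify the mechanism. For all these hyperparameters, Adam has a period-two orbit whose linearization carries waves. An analysis that freezes the preconditioner cannot see them (Sec. 5).

## 2 Related Works

**Edge of Stability.** Cohen et al. (2022) observed that Adam trains near the stability threshold of its frozen preconditioner. Period-two orbits and their bifurcations were studied by Bock and Weiß (2022) and Loh et al. (2026). Fong and Yang (2026) prove restoring behavior around the threshold and introduce a curvature along the preconditioned gradient. We use a known type of orbit, at a particular amplitude where two multipliers collide.

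**Loss Spike Prediction.** Besides the predictor of Bai et al. (2025), recent work examines non-normality of the linearized update (Ghosh, 2026) and warnings computed from training logs (Karlov and Kravatskiy, 2026). Tang et al. (2026) map the hyperparameters at which spikes occur. **We know of no earlier lower bound that applies to all spike predictors.**

**Matrix-Vector Complexity.** The square-root saving obtained from Chebyshev approximation is classical (see Sachdeva and Vishnoi, 2014), and our upper bound adapts it to momentum with a growing step size. Chain constructions for lower bounds go back to Nemirovski and Yudin (1983). Braverman et al. (2020) give lower bounds for randomized algorithms with exact matrix-vector products. Our Prop. 5.3 adapts the reduction from adaptive queries to Gaussian Krylov data of Chewi et al. (2023). Hiding a sign along a path also underlies the no-fast-forwarding theorem for quantum dynamics (Berry et al., 2007). The new step here is to make Adam carry that sign at constant speed and turn it into a rise of the loss.

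## 3 The Spike Forecasting Problem

**Adam Algorithm.** Let $L(\theta)=\frac12\theta^\top H\theta$ with $H\succ0$ of size $d\times d$, and write $|x|_H^2=x^\top Hx$. Starting from a checkpoint $(\theta_0,m_{-1},v_{-1})$ with $\theta_0\neq0$, set $g_t=H\theta_t$ and

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\theta_{t+1}&=\theta_t-\eta\,\frac{m_t}{\sqrt{v_t}+\varepsilon}+e_t .
\end{aligned}\tag{1}
$$

Bias correction is omitted, as is appropriate late in training. Replacing $\sqrt{v_t}+\varepsilon$ by $1$ gives heavy-ball momentum, which is gradient descent (GD) when $\beta_1=0$. We abbreviate

$$\beta=\beta_1,\qquad \delta=1-\beta_2,\qquad \lambda_c=\frac{2(1+\beta)}{1-\beta},\qquad L_0=L(\theta_0).$$

The number $\lambda_c$ is the stability threshold for curvature times step size.

**Robust Instances.** A *$\sigma$-run* is a solution of (1) with arbitrary errors satisfying $|e_t|_H\le\sigma|\theta_0|_H$. Fix a horizon $T\ge2$. An instance is

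- *spiking* if every $\sigma$-run has $\max_{t\le T}L(\theta_t)\ge4L_0$;
- *quiet* if every $\sigma$-run has $\max_{t\le3T/2}L(\theta_t)\le2L_0$.

Thus we forecast the onset of a spike. We ask for an answer only when it does not depend on errors of size $\sigma$.

**Forecasters.** A forecaster is a randomized algorithm that knows the checkpoint, the hyperparameters, $T$ and $\sigma$. It accesses $H$ through exact products $q\mapsto Hq$, chosen adaptively, and all other computation is free. It must classify each spiking or quiet instance correctly with probability at least $2/3$.

A loss value, a gradient or a Hessian-vector product at any point costs one product. So does one step of training. The model therefore includes $\lambda_{\rm grad}$, power and Lanczos iterations, and any statistic of a short trial run. Simulation solves the problem with $T+1$ products.

## 4 Forecasting Complexity of Adam

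### 4.1 Decoupling Permits Fast Forecasts

When $v_t\approx\beta_2^{t+1}v_{-1}$ and $\varepsilon$ is negligible, Adam's preconditioner is close to $a_tD$, where

$$a_t=\beta_2^{(T-1-t)/2},\qquad D=\eta\beta_2^{-T/2}\operatorname{diag}(v_{-1})^{-1/2}.$$

We call an instance *decoupled* if every $\sigma$-run satisfies

$$\Big|\eta\frac{m_t}{\sqrt{v_t}+\varepsilon}-a_tDm_t\Big|_H\le\frac\sigma2|\theta_0|_H\tag{2}$$

at each $t\le T$ up to which its loss has stayed at most $4L_0$. For fixed $H$, $v_{-1}>0$, $T$ and $\sigma$, this holds once $\varepsilon$ and $|\theta_0|$ are small enough, with $|m_{-1}|/|\theta_0|$ bounded. Heavy-ball momentum satisfies the analogue of (2) exactly, with $a_t=1$ and $D=\eta I$.

**Theorem 4.1 (Fast Forecasting; see App. A.1 for proof).** *Consider heavy-ball instances, or decoupled Adam instances, with $\max(T,d)\le1/\sigma$ and $|Dm_{-1}|_H\le|\theta_0|_H/\sigma$. They can be forecast with $C_\beta\sqrt{T\log(1/\sigma)}$ products, where $C_\beta$ depends only on $\beta_1$.*

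Up to the logarithm, $k$ products then give $k^2$ steps of warning.

### 4.2 Coupling Rules Out Fast Forecasts

Define

$$f=\frac{(1-\beta_1)(1-\beta_2)}{(1+\beta_1)(1+\beta_2)}.\tag{3}$$

**Theorem 4.2 (No Fast Forecasting for Adam; see App. A.5 for proof).** *There is an absolute constant $C$ with the following property. Let $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\eta,\varepsilon>0$, $T\ge T_0(\beta_1,\beta_2)$ and $\sigma\le T^{-C}$. Every forecaster for Adam needs, in the worst case, at least*

$$\frac TC\sqrt{\frac{1-\beta_2}{1-\beta_1\beta_2}}$$

*rounds of products, even if it may make $T$ products in each round. This remains true on a family of instances with these properties:*

1. *The dimension is at most $T^C$ and the condition number of $H$ is at most $3/(1-f)^2$.*
2. *All instances have the same Hessian spectrum, and the same spectrum of $\operatorname{diag}(\sqrt{v_{-1}}+\varepsilon)^{-1}H$.*
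3. *In the spiking instances every $\sigma$-run has $L(\theta_T)\ge TL_0$. In the quiet ones, every $\sigma$-run has $L(\theta_t)=(1+o(1))L_0$ uniformly for $t\le3T/2$, as $T\to\infty$.*

At the default values $(\beta_1,\beta_2)=(0.9,0.999)$ we have $f<3\cdot10^{-5}$, so the hard Hessians are very well conditioned.

**Theorem 4.3 (Optimality without Adaptivity; see App. A.5 for proof).** *For heavy-ball momentum, $T\ge T_0(\beta_1)$ and $\sigma\le T^{-C}$, every forecaster needs $\Omega(\sqrt{T\log T})$ products on some instance satisfying the hypotheses of Thm. 4.1.*

For $\sigma=T^{-C}$, fixed hyperparameters and the stated size conditions, the results are as follows.

| Optimizer and checkpoint | Hessian-vector products |
|---|---|
| GD or heavy-ball momentum | $\Theta(\sqrt{T\log T})$ |
| Adam, decoupled | $O(\sqrt{T\log T})$ |
| Adam, general | $\Theta(T)$ |

**Remark 4.4 (Consequences for Curvature Monitors).** By property 2, revealing both spectra for free does not help the forecaster. Combining them with $\lambda_{\rm grad}$, or with anything else computed from $o(T)$ products, does not help either. In the worst case, such a monitor cannot tell an onset by step $T$ from one after step $3T/2$.

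## 5 Three-Stage Characterization of the Hard Instance

The substitutions $\theta=\eta x$ and $H=(\varepsilon/\eta)H'$, with $m$ and $\sqrt v$ measured in units of $\varepsilon$, reduce (1) to $\eta=\varepsilon=1$. We use this normalization from now on.

**A Critical Oscillation.** Put $p=1/(1-f)$ and $b_0=p\lambda_c$. On the scalar loss $b_0x^2/2$, Adam has the period-two orbit

$$x_t=(-1)^t\frac f{\lambda_c},\qquad m_t=(-1)^t\frac{2fp}{\lambda_c},\qquad v_t=g_t^2=(fp)^2.\tag{4}$$

Its denominator is $1+fp=p$, and its second moment is perfectly coupled to the gradient.

If the all-ones vector is an eigenvector of $H$ with eigenvalue $b_0$, all coordinates can follow (4) in phase. Multiplying $x_t$ and $m_t$ by $(-1)^t$ turns this orbit into a fixed point. Since all coordinates have the same base state, the linearization splits along the eigenvectors of $H$.

Along an eigenvector with eigenvalue $pb$, let $y=\Delta x$, $w=\Delta m/p$ and $n=\Delta\sqrt v/p$. Then

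$$
\begin{aligned}
w_t&=-\beta w_{t-1}+(1-\beta)b\,y_t,\qquad n_t=\beta_2n_{t-1}+\delta b\,y_t,\\
y_{t+1}&=-y_t+w_t-\frac{2f}{\lambda_c}n_t .
\end{aligned}\tag{5}
$$

**Proposition 5.1 (Double Multiplier; see App. A.2 for proof).** *Let $q(z)=(1-\beta)(z-\beta_2)-\frac{2f\delta}{\lambda_c}(z+\beta)$. The characteristic polynomial of (5) is*

$$P_b(z)=(z-1)^2(z-\beta\beta_2)+(b_0-b)\,z\,q(z).\tag{6}$$

*For $0<b\le b_0$, all its roots lie in the closed unit disc. If in addition $w_{-1}=n_{-1}=0$, then for $|z|>1$,*

$$\sum_{t\ge0}y_tz^{-t}=\frac{z(z+\beta)(z-\beta_2)}{P_b(z)}\,y_0.\tag{7}$$

With a frozen preconditioner, a mode at distance $u$ below the threshold has multiplier about $1-u$, as in a heat equation. By (6), Adam has multipliers about $1\pm i\,c\sqrt u$ at $b=b_0-u$, as in a wave equation. This explains the gap between $\sqrt T$ and $T$. The proofs use only (6) and (7).

**Construction.** Fix a large absolute integer $K$ and set

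$$\kappa=T^{-K},\qquad z_*=1+\mu=\kappa^{-3.1/T},\qquad N=\Big\lfloor\frac T{7K}\sqrt{\frac\delta{1-\beta\beta_2}}\Big\rfloor,\qquad n=T^7 .$$

The coordinates form two groups.

*The medium* consists of $nN$ pairs of coordinates. It splits into the sums and the differences of the pairs, and we identify the difference space isometrically with $(\mathbb R^n)^N$. Let $O_1,\dots,O_N$ be independent Haar orthogonal matrices. Let $S$ be the symmetric block tridiagonal matrix with zero diagonal blocks and $S_{j+1,j}=O_{j+1}O_j^\top$. The Hessian of the medium is $b_0I$ on sums and $pB$ on differences, where

$$B=\tfrac{b_0}8(6I+S),\qquad \operatorname{spec}B\subset[b_0/2,b_0].$$

For a fixed unit vector $u_0\in\mathbb R^n$, place $\mathbf e=O_1u_0$ in the first block and $\mathbf r=\pm O_Nu_0$ in the last block. The sign is the hidden bit.

*The detector* consists of $\kappa^{-12}$ coordinates, with normalized all-ones vector $\mathbf o$. Its Hessian is $\lambda_c/2$ on $\mathbf o^\perp$. Along $\mathbf o$ it is

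$$\lambda_*=\frac{(z_*+1)(z_*+\beta)}{(1-\beta)z_*}.$$

The full Hessian $H_\pm$ is the direct sum of these two, plus the coupling $\kappa(\mathbf r\mathbf o^\top+\mathbf o\mathbf r^\top)$.

Placing the medium on (4) and the detector at $x=m=v=0$ gives an exact orbit of Adam. The checkpoint is this orbit with $x_0$ displaced by $\kappa^2\mathbf e+s\,\mathbf o$. The number $s>0$ is defined in (10) and does not depend on the $O_j$ or on the sign.

The run has three stages.

**Stage 1: Plateau.** The medium oscillates and the loss is almost constant.

**Stage 2: Transport.** The displacement along $\mathbf e$ crosses the $N$ blocks of the medium with only polynomial attenuation.

**Stage 3: Reinforcement or Cancellation.** The arriving signal either doubles or cancels the seed $s$ in the unstable direction $\mathbf o$.

**Proposition 5.2 (The Sign Decides the Spike; see App. A.3 for proof).** *Let $T\ge T_0(\beta_1,\beta_2)$ and $\sigma\le\kappa^5$. For all $O_1,\dots,O_N$, every $\sigma$-run for $H_+$ has $L(x_T)\ge TL_0$. Every $\sigma$-run for $H_-$ has $L(x_t)=(1+o(1))L_0$ uniformly for $t\le3T/2$.*

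**Proposition 5.3 (The Sign Is Hidden; see App. A.4 for proof).** *Suppose an algorithm receives $\mathbf e$ and $\mathbf r$ and makes $k$ rounds of at most $T$ products with $S$, where $4k+1<N\le T$. The laws of its observations under the two signs differ by $O(T^{-1/2})$ in total variation.*

## 6 Conclusion and Discussion

On quadratics, decoupling makes spikes cheap to forecast, because the iterates become polynomials in one fixed matrix. Once the second moment responds to the gradient, this structure is lost. In the worst case no forecaster then improves on a trial run by more than a constant factor. The lower bound applies to every class of losses that contains our quadratics.

**Limitations.** (1) The lower bound is a worst-case statement. Its checkpoints are small displacements of exact period-two orbits, and we do not show that standard initialization reaches them. (2) The construction uses $\varepsilon>0$ and curvatures of order $\varepsilon/\eta$. It does not cover $\varepsilon=0$. (3) The constant $C$ is large, and the dependence on $\beta_1$ and $\beta_2$ is not shown to be optimal. (4) We study only the onset of a spike. Nothing is claimed about recovery, or about quiet instances after step $3T/2$. (5) We report no experiments.

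## A Proofs of Theoretical Results

### A.1 Proof of Theorem 4.1

In this proof, constants $C$ depend only on $\beta$. Put $\ell=\log(1/\sigma)$ and $h=\sqrt{\ell/T}$. If $h>(1-\beta)/(1+\beta)$, direct simulation is within the budget, so assume otherwise.

The matrix $A=DH$ is self-adjoint for the $H$-inner product. Let $\Lambda$ be its largest eigenvalue. With $u_{-1}=Dm_{-1}$, consider the linear model

$$u_t=\beta u_{t-1}+(1-\beta)A\theta_t,\qquad\theta_{t+1}=\theta_t-a_tu_t.\tag{8}$$

Its solution is $\theta_t=F_t(A)\theta_0+G_t(A)u_{-1}$ for known polynomials $F_t,G_t$.

Allow kicks of $H$-norm at most $\sigma|\theta_0|_H/2$ in the update of $\theta$. By (2) and induction, every kicked solution is a $\sigma$-run up to and including the earlier of time $T+1$ and the first time its loss exceeds $4L_0$.

Define

$$M_t(\lambda)=\max\{1,\,2a_t\lambda/\lambda_c-1\},\qquad\Gamma(\lambda)=\sum_{t<T}\log M_t(\lambda).$$

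**Step 1 (Quiet instances have $\Gamma(\Lambda)\le\ell+2$).** If $\Gamma(\Lambda)>0$, let $t_0<T$ be the first index with $a_{t_0}\Lambda>\lambda_c$. Apply one maximal kick at step $t_0$ along a top eigenvector.

Take the difference between the kicked and unkicked solutions. Let $y_t$ and $\Lambda w_t$ be its $\theta$ and $u$ components, multiplied by $(-1)^{t-t_0-1}$. Then $y_{t_0+1}>0$, $w_{t_0}=0$, and for $t>t_0$,

$$w_t=-\beta w_{t-1}+(1-\beta)y_t,\qquad y_{t+1}=a_t\Lambda w_t-y_t .$$

If $y_t>0$ and $w_{t-1}\le2y_t/\lambda_c$, then $w_t\ge2y_t/\lambda_c$. This gives both $y_{t+1}\ge\lambda_cw_t/2$ and $y_{t+1}\ge M_t(\Lambda)y_t$, so the hypothesis propagates.

Since $a_t$ is nondecreasing, $y_{T+1}\ge e^{\Gamma(\Lambda)}\sigma|\theta_0|_H/2$. In a quiet instance both solutions have $H$-norm at most $\sqrt2|\theta_0|_H$. Hence $e^{\Gamma(\Lambda)}\le4\sqrt2/\sigma$, which proves the claim.

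**Step 2 (Estimating $\Lambda$).** For a positive definite matrix, $k$ Lanczos steps from a random start give a lower estimate of the top eigenvalue. Its relative error exceeds $x$ with probability at most $1.648\sqrt d\,e^{-\sqrt x(2k-1)}$ (Kuczyński and Woźniakowski, 1992).

Apply this to $D^{1/2}HD^{1/2}$ with $x=h^2/2$, and multiply the estimate by $1+h^2$. With $C\ell/h$ products and probability at least $2/3$, we obtain $\hat\Lambda\in[\Lambda,(1+h^2)\Lambda]$.

Then $M_t(\hat\Lambda)\le(1+2h^2)M_t(\Lambda)$, so $\Gamma(\hat\Lambda)\le\Gamma(\Lambda)+2\ell$. If $\Gamma(\hat\Lambda)>3\ell+2$, answer "spiking", which is correct by Step 1. Assume from now on that $\Gamma(\hat\Lambda)\le3\ell+2$.

**Step 3 (A bound in the complex plane).** Let $\lambda=\frac{\hat\Lambda}2(1+\cos(\phi+ih))$ be a nonreal point of the Bernstein ellipse around $[0,\hat\Lambda]$. With $A$ replaced by $\lambda$, (8) gives

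$$u_{t+1}=\tau_tu_t-\beta u_{t-1},\qquad\tau_t=1+\beta-(1-\beta)a_t\lambda .$$

Write $M=M_t(\hat\Lambda)$ and $M'=M\cosh h$. The map $\lambda\mapsto\tau_t$ sends $[0,\hat\Lambda]$ into $[-(1+\beta)M,(1+\beta)M]$. By convexity, $\tau_t$ lies in the centered filled ellipse with semi-axes $(1+\beta)M'$ and $(1+\beta)M'\tanh h$.

Both roots of $z^2-\tau_tz+\beta$ have modulus at most $\rho\ge1$ when $\tau_t$ lies in the filled ellipse with semi-axes $\rho\pm\beta/\rho$. Take $\rho_t=1+\frac{1+\beta}{1-\beta}(M'-1)$. Then

$$\rho_t+\beta/\rho_t\ge(1+\beta)M',\qquad\rho_t-\beta/\rho_t\ge(1-\beta)M'\ge(1+\beta)M'\tanh h,$$

so $\rho_t$ bounds both roots. Bernoulli's inequality gives $\rho_t\le(M')^{(1+\beta)/(1-\beta)}$, and therefore $\prod_{t<T}\rho_t\le e^{C\ell}$.

Let $\zeta_t$ be the smaller root, so $|\zeta_t|\le\sqrt\beta$. Use the norm

$$\max\{|u_t-\zeta_tu_{t-1}|,\ (1-\sqrt\beta)|u_{t-1}|\}.$$

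With $\zeta_t$ held fixed, one step multiplies this norm by at most $\rho_t$. Changing $\zeta_t$ to $\zeta_{t+1}$ costs a factor at most $1+C|\zeta_{t+1}-\zeta_t|$.

The total variation of $\zeta_t$ is at most $C$. For $\beta=0$ it is zero. For $\beta>0$, the point $\tau_t$ moves monotonically along a line inside an open half-plane, and

$$|d\zeta/d\tau|\le C(1+|\tau|)^{-1}|\tau^2-4\beta|^{-1/2}.$$

The integral of this bound along a line is bounded uniformly over all lines.

Finally, $a_t\le a_{T-1}=1$ for $t<T$, $|\lambda|\le Ce^{\Gamma(\hat\Lambda)}$, and $\theta_t=\theta_0-\sum_{j<t}a_ju_j$. We conclude that $|F_t|,|G_t|\le e^{C\ell}$ on the ellipse for all $t\le T$. The two real points follow by continuity.

**Step 4 (The forecast).** Truncating the Chebyshev series at degree $k$ gives an error at most $2e^{C\ell-hk}/(e^h-1)$ on $[0,\hat\Lambda]$ (Trefethen, 2013, Thm. 8.2). This is at most $\sigma/100$ for some $k\le C\ell/h=C\sqrt{T\ell}$.

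Using $2k+2$ products, compute the Krylov vectors of $\theta_0$ and $u_{-1}$ up to degree $k$, together with their images under $H$. They determine every $|\theta_t|_H$ in (8), for $t\le T$, to within $0.02|\theta_0|_H$.

The maximum of these norms is at most $\sqrt2|\theta_0|_H$ in a quiet instance and at least $2|\theta_0|_H$ in a spiking one. Comparing the computed maximum with $1.7|\theta_0|_H$ decides the instance. ∎

### A.2 Proof of Proposition 5.1

Eliminating $w$ and $n$ from (5) gives the characteristic polynomial

$$P_b(z)=(z+1)(z+\beta)(z-\beta_2)-b\,z\,q(z),\tag{9}$$

and gives (7) for large $|z|$.

We have $q(1)=(1-\beta)\delta(1-f)$, so $b_0q(1)=2(1+\beta)\delta$ and $P_{b_0}(1)=0$. Also

$$P_{b_0}'(1)=(1-\beta)\delta+2(1+\beta)-\frac{2(1+\beta-f\delta)}{1-f}=\frac{(1-\beta)\delta-f(1+\beta)(1+\beta_2)}{1-f},$$

which vanishes by (3). The polynomial is monic with constant term $-\beta\beta_2$. Hence $P_{b_0}=(z-1)^2(z-\beta\beta_2)$, and (6) follows.

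The roots of a real cubic $P=z^3+c_2z^2+c_1z+c_0$ lie in the open unit disc if $P(1)>0$, $P(-1)<0$ and $|c_1-c_0c_2|<1-c_0^2$ (the Schur–Cohn criterion; Elaydi, 2005). For $0<b<b_0$,

$$P_b(1)=(b_0-b)q(1)>0,\qquad P_b(-1)=-b(1-\beta)\Big(1+\beta_2-\frac{2f\delta}{\lambda_c}\Big)<0 .$$

Since $c_0=-\beta\beta_2$ is constant, $c_1-c_0c_2$ is affine in $b$. It equals $1-c_0^2$ at $b=b_0$. At $b=0$ it equals $(\beta-\beta_2)(1+\beta\beta_2)$, whose modulus is strictly less than $1-c_0^2$. So the third condition holds as well.

The case $b=b_0$ is explicit in (6). The location of the roots extends (7) to all $|z|>1$. ∎

### A.3 Proof of Proposition 5.2

We work with $x_t$ and $m_t$ multiplied by $(-1)^t$, and abbreviate $z=z_*$.

Write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le T^cY$ for an absolute constant $c$ and all $T\ge T_0(\beta,\beta_2,K)$. The exponents $c$ below do not depend on $K$. We fix $K$ larger than $100$ times all of them, so that any fixed positive power of $\kappa$ appearing below dominates these factors. Note that $1\lesssim|x_0|_H\lesssim1$, and so $|e_t|\lesssim\kappa^5$.

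**Step 1 (Linear response of the medium).** The sum space has $b=\lambda_c<b_0$, and the difference space has $b\in[b_0/2,b_0]$. By Prop. 5.1 and Schur triangularization, the $t$-th power of the linearized map has norm at most $C(\beta,\beta_2)(1+t)^2$.

Let $X_t^0$ be the linear solution, without the detector, that starts from the displacement $\kappa^2\mathbf e$. Let $y_t^0$ be its position component. By (6) and (7),

$$\sum_{t\ge0}z^{-t}y_t^0=\kappa^2c_*(\nu+b_0-B)^{-1}\mathbf e,\qquad c_*=\frac{(z+\beta)(z-\beta_2)}{q(z)},\quad\nu=\frac{\mu^2(z-\beta\beta_2)}{z\,q(z)}.$$

Define $\alpha>0$ by $\cosh\alpha=1+4\nu/b_0$, so that $\nu+b_0-B=\frac{b_0}8(2\cosh\alpha-S)$.

The matrix $\operatorname{diag}(O_j)$ conjugates $S$ to the adjacency matrix of a path, tensored with $I_n$. The corner entry of the resolvent of a path therefore gives

$$\langle\mathbf r,(2\cosh\alpha-S)^{-1}\mathbf e\rangle=\pm\rho,\qquad\rho=\frac{\sinh\alpha}{\sinh((N+1)\alpha)}\in\Big[\frac{e^{-N\alpha}}{N+1},\,1\Big].$$

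Since $b_0q(1)=2(1+\beta)\delta$ and $\mu\sim3.1K(\log T)/T$,

$$\alpha\le\sqrt{8\nu/b_0}\le7K\,\frac{\log T}T\sqrt{\frac{1-\beta\beta_2}\delta}$$

for large $T$. Thus $N\alpha\le\log T$ and $1\lesssim\rho\le1$. This is where the double root is used: it makes $\nu$ of order $\mu^2$ instead of $\mu$.

**Step 2 (Linear response of the detector).** Let $\xi_t=\langle\mathbf o,x_t\rangle$ and $\omega_t=\langle\mathbf o,m_t\rangle$, and let $y_t$ be the displacement of the medium from its orbit. With the detector's denominator replaced by $1$,

$$\omega_t=-\beta\omega_{t-1}+(1-\beta)\big(\lambda_*\xi_t+\kappa\langle\mathbf r,y_t\rangle\big),\qquad\xi_{t+1}=-\xi_t+\omega_t .$$

This system is diagonalized by

$$\psi_t=\xi_t-\frac\beta{z+\beta}\,\omega_{t-1},\qquad\chi_t=\omega_{t-1}-(1+z^{-1})\xi_t .$$

Indeed, with $\kappa_1=\kappa(1-\beta)z/(z+\beta)$,

$$\psi_{t+1}=z\psi_t+\kappa_1\langle\mathbf r,y_t\rangle,\qquad\chi_{t+1}=\frac\beta z\chi_t-\frac{\kappa(1-\beta)}z\langle\mathbf r,y_t\rangle .$$

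The change of variables and its inverse are bounded, and

$$\xi_t=c_1\Big(\psi_t+\frac{\beta}{z+\beta}\chi_t\Big),\qquad c_1=\frac{z(z+\beta)}{z^2-\beta}\ge1 .$$

We now define the seed:

$$s=\frac{8\kappa_1\kappa^2c_*\rho}{z\,b_0},\qquad\text{so that}\qquad\kappa^3\lesssim s\lesssim\kappa^3.\tag{10}$$

By Step 1, $\sum_{j\ge0}z^{-j-1}\kappa_1\langle\mathbf r,y_j^0\rangle=\pm s$. Let $\psi_t^0$ solve the recursion for $\psi$ with input $y^0$ and initial value $\psi_0^0=s$. Bounding the tail of the sum, with $1/\mu\le T$, gives

$$\psi_t^0=(1\pm1)\,s\,z^t+O^*(\kappa^3)\qquad(t\le3T/2).\tag{11}$$

**Step 3 (The nonlinear run).** Consider any $\sigma$-run. Let $X_t$ be the deviation of the medium's state $(x_t,m_{t-1},v_{t-1})$ from its orbit. Let $Z_t=|(\xi_t,\omega_{t-1})|$, and let $Q_t$ be the norm of the detector's $(x_t,m_{t-1})$ orthogonal to $\mathbf o$. Put $\bar X_t=\max_{j\le t}|X_j|$ and $\bar Z_t=\max_{j\le t}Z_j$.

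We prove by induction that

$$|X_j|\le\kappa^{1/2},\qquad Z_j\le\kappa^{-1/4},\qquad Q_j\le\kappa^4,\tag{12}$$

up to time $T$ for the plus sign and up to time $3T/2$ for the minus sign. This holds at time $0$. Assume it for $j\le t$. Each estimate below follows by variation of constants from time $0$, so the implicit factors do not accumulate over the induction.

*The detector's nonlinearity.* On the detector, the true update differs from the linear one by at most $|\sqrt{v_j}\odot m_j|$. There $v_j$ is a weighted sum of squared gradients with total weight at most one. Since $\|\mathbf o\|_\infty=\kappa^6$, (12) gives $\|\sqrt{v_j}\|_2\lesssim\kappa^{-1/4}$ and $\|\sqrt{v_j}\|_\infty\lesssim\kappa^4$. Splitting $m_j=\omega_j\mathbf o+m_j^\perp$, we get

$$|\sqrt{v_j}\odot m_j|\le\kappa^6|\omega_j|\,\|\sqrt{v_j}\|_2+\|\sqrt{v_j}\|_\infty|m_j^\perp|\lesssim\kappa^5 .$$

So the recursions of Step 2 hold with additive errors $O^*(\kappa^5)$, including $e_j$. The directions orthogonal to $\mathbf o$ are stable and start at zero, whence $Q_{t+1}\lesssim\kappa^5$.

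*The medium.* The Adam map is smooth near (4), because $v>0$ there. Its nonlinearity acts coordinatewise, so the Taylor remainder is bounded by a constant times the squared Euclidean deviation. The detector adds $\kappa\xi_j\mathbf r$ to the gradient. Hence, for $j\le t$,

$$|X_{j+1}-X_{j+1}^0|\lesssim\kappa\bar Z_j+\bar X_j^2+\kappa^5 .$$

We have $|X_j^0|\lesssim\kappa^2$, and the term $\bar X_j^2\le\kappa^{1/2}\bar X_j$ can be absorbed. This yields

$$\bar X_{j+1}\lesssim\kappa^2+\kappa\bar Z_j,\qquad|X_{j+1}-X_{j+1}^0|\lesssim\kappa^4+\kappa\bar Z_j.\tag{13}$$

In particular $|X_{t+1}|\lesssim\kappa^{3/4}$.

*The detector's main direction.* Let $Y=\max_{j\le t+1}z^{-j}Z_j$, so that $\bar Z_j\le z^jY$. Insert (13) into the recursions of Step 2. For $j\le t+1$,

$$|\psi_j-\psi_j^0|\lesssim z^j(\kappa^2Y+\kappa^5),\qquad|\chi_j|\lesssim\kappa^3+\kappa^2z^jY .$$

With (11) this gives $Y\lesssim\kappa^3+\kappa^2Y$, and so $Y\lesssim\kappa^3$. Therefore

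$$\psi_j=(1\pm1)\,s\,z^j+O^*(\kappa^3+\kappa^5z^j),\qquad\chi_j=O^*(\kappa^3+\kappa^5z^j).\tag{14}$$

Recall that $z^T=\kappa^{-3.1}$. For the plus sign and $j\le T$, (14) gives $Z_j\lesssim\kappa^{-0.1}$. For the minus sign and $j\le3T/2$, it gives $Z_j\lesssim\kappa^{0.35}$. All three bounds in (12) thus hold at time $t+1$.

**Step 4 (The loss).** For the minus sign, the sign-adjusted iterate stays within $O^*(\kappa^{0.35})$ of $x_0$. Hence $L(x_t)=(1+o(1))L_0$ for $t\le3T/2$.

For the plus sign, (10) and (14) give $\kappa^{-0.1}\lesssim\xi_T$. The eigenvalues of $H_+$ are at least $\lambda_c/2-\kappa$, and $L_0\lesssim1$. By the choice of $K$, it follows that $L(x_T)\ge TL_0$. ∎

### A.4 Proof of Proposition 5.3

Fix the algorithm's own randomness. We reveal more than it asks for, and show that the revealed data depend on the sign only through a few Gaussian inner products.

**Step 1 (A more generous oracle).** For each block $j$ we maintain a list $\mathcal K_j$ of hidden reference vectors $u\in\mathbb R^n$. The algorithm sees their images $O_ju$. Initially $\mathcal K_1$ contains the *left* vector $u_0$, $\mathcal K_N$ contains the *right* vector $\pm u_0$, and the other lists are empty. Pad each round to exactly $T$ queries, and process it in two parts.

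(a) For each query and each block $j$ in turn, let $V$ be the span of the known images in that block. Choose a unit vector $q^\perp\perp V$, as a function of the observations, such that the query's $j$-th component lies in $V+\mathbb Rq^\perp$. Draw a standard Gaussian $\gamma$ in $V$ and an independent chi variable $R$ with $n-\dim V$ degrees of freedom. Add

$$u=O_j^\top(\gamma+Rq^\perp)$$

to $\mathcal K_j$, and reveal its image $\gamma+Rq^\perp$.

(b) Simultaneously replace each $\mathcal K_j$ by $\mathcal K_{j-1}\cup\mathcal K_j\cup\mathcal K_{j+1}$, and reveal the new images.

After (a), each query component is a known combination $\sum_uc_uO_ju$. After (b), the vectors $\sum_uc_uO_{j\pm1}u$ are known. So the requested products with $S$ can be computed from the revealed data.

**Step 2 (Only inner products matter).** The following property holds initially and is preserved by each operation. Given all reference vectors and images so far, the $O_j$ are independent, and each is uniform among the orthogonal maps consistent with its revealed pairs.

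In (a), therefore, $O_j^\top q^\perp$ is uniform on the unit sphere orthogonal to the span of $\mathcal K_j$, while $O_j^\top\gamma$ is standard Gaussian in that span. Thus $u$ is a standard Gaussian vector, independent of everything before it. Its image is determined by the earlier observations and the Gram matrix of the updated list $\mathcal K_j$.

In (b), the new images are uniform subject to the Gram matrix of $\mathcal K_j$ and the earlier images.

We may consequently sample the $M=kNT\le T^3$ independent Gaussian reference vectors $u_1,\dots,u_M$ first. The observations are then generated from the Gram matrices of the lists, by a randomized rule that does not involve the sign.

Each vector spreads by one block per round. The left vector therefore shares a list only with vectors created in blocks $j\le2k+1$. The right vector shares a list only with vectors created in blocks $j\ge N-2k$. Since $4k+1<N$, these two index sets $I_L$ and $I_R$ are disjoint, and the left and right vectors never meet.

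Let $G$ be the Gram matrix of $u_1,\dots,u_M$, and let $\xi_i=\langle u_i,u_0\rangle$. The observations are a fixed randomized function of

$$\big(G,\ (\xi_i)_{i\in I_L},\ (\pm\xi_i)_{i\in I_R}\big).\tag{15}$$

**Step 3 (The inner products hide the sign).** By rotation invariance, given $G$, the vector $\xi$ has the law of $G^{1/2}\vartheta$. Here $\vartheta$ consists of the first $M$ coordinates of a uniform unit vector in $\mathbb R^n$.

For $M\le n-4$, the total variation distance between $\sqrt n\,\vartheta$ and $\mathcal N(0,I_M)$ is at most $2(M+3)/(n-M-3)$ (Diaconis and Freedman, 1987). By Pinsker's inequality, the distance between $\mathcal N(0,G/n)$ and $\mathcal N(0,I_M)$ is $O(\|G/n-I\|_F)$. Also $\mathbb E\|G/n-I\|_F^2=M(M+1)/n$.

So the law of $(G,\xi)$ is within $O(M/\sqrt n)=O(T^{-1/2})$ of $\operatorname{law}(G)\otimes\mathcal N(0,I_M)$. Under this product law, (15) has the same distribution for both signs. ∎

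### A.5 Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** Take $C=36K$ and use the instances of Sec. 5. Their dimension is $2nN+T^{12K}\le T^C$.

The eigenvalues of $H_\pm$ lie in $[\lambda_c/2-o(1),\,p^2\lambda_c+o(1)]$, which gives property 1.

Any two of the Hessians are conjugate by an orthogonal map that acts blockwise on the difference space and by a sign on the detector. This map commutes with the checkpoint preconditioner, which is a multiple of the identity on the medium and on the detector. This gives property 2.

Property 3 is Prop. 5.2. In particular, $H_+$ is spiking and $H_-$ is quiet.

The checkpoint is determined by $\mathbf e$. Given $\mathbf r$, one product with $H_\pm$ can be computed from one product with $S$. By Prop. 5.3, a forecaster using at most $N/5$ rounds guesses a uniformly random sign with probability $\frac12+O(T^{-1/2})$, which is less than $\frac23$ for large $T$. Finally,

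$$\frac N5\ge\frac T{36K}\sqrt{\frac\delta{1-\beta\beta_2}}$$

for large $T$. ∎

**Proof of Theorem 4.3.** Normalize $\eta=1$ and repeat the construction with $p=1$, $b_0=\lambda_c$ and no second moment. Replace (4) by the orbit $x_t=(-1)^t$, $m_t=2(-1)^t$.

The characteristic polynomial is now

$$(z-1)(z-\beta)+(b_0-b)(1-\beta)z,$$

and its roots lie in the closed unit disc for $0<b\le b_0$. The response formula in Step 1 of App. A.3 holds with

$$c_*=\frac{z_*+\beta}{1-\beta},\qquad\nu=\frac{\mu(z_*-\beta)}{(1-\beta)z_*}\sim\mu .$$

Thus $\alpha=O(\sqrt{(\log T)/T})$, and $N\alpha\le\log T$ holds with $N=\lfloor c\sqrt{T\log T}\rfloor$ for a small absolute constant $c>0$.

The rest of App. A.3 applies with the nonlinear terms equal to zero, and Prop. 5.3 is unchanged. Hence more than $N/5$ products are needed. These instances have $d\le T^C$ and $|m_{-1}|_H=(2+o(1))|x_0|_H$, so they satisfy the hypotheses of Thm. 4.1. ∎
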